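# The Price of Weighted Scores: A Cube-Root Law for Arm Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence sequence for the best arm can discard an arm by comparing it with a combination of its rivals, using nonnegative weights learned from past data. When the number of arms is fixed and the error level vanishes, such weights attain the Gaussian information bound. We ask what they lose at a fixed error level when the arms are many. In the Gaussian limit of an experiment with one incumbent and $d$ uncorrelated challengers, we compare the best weighted test with the best test of any kind, instance by instance. The largest ratio of their sample sizes is $(C+o(1))\,d^{1/3}/\log d$, and we determine $C$. A simple rule that does not know the instance attains this ratio, whereas the weights that maximize the empirical signal-to-noise ratio can lose a factor of order $d/\log d$. In nonparametric contextual bandits, the cube-root loss persists for every sampling rule and every test supermartingale.

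## 1 Introduction

An experimenter who runs many variants against an incumbent often wants to know first whether the incumbent can be ruled out. This can be possible long before any one variant is shown to be better, because weak evidence from many arms can be pooled. How should it be pooled?

Cho and Kallus (2026) give an answer within their confidence sequence over arm indices. They compare each arm with a mixture of its rivals, choose the mixture from past observations, and remove the arm when the accumulated comparison crosses a boundary. Since the weights are nonnegative, the comparison has nonpositive drift whenever the arm is best, and no union bound over rivals is needed. They choose the weights to maximize the estimated signal-to-noise ratio (SNR), and show that the limiting weights recover the Gaussian KL projection onto the null.

Their sample complexity analysis lets the level tend to zero, so the weights have time to converge. At a fixed level, learning the weights may take most of the experiment. This raises a question about the construction itself: **how many samples are lost by insisting on predictable, nonnegative weights, however well they are chosen?**

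**Contributions.** We answer this question for $d$ uncorrelated challengers of equal variance.

- *The Exact Price.* The worst-case loss is $(C+o(1))\,d^{1/3}/\log d$, with $C$ explicit (Theorem 1). On the extremal instance, a cubic statistic eliminates the incumbent polynomially sooner than any weighted test.
- *Adaptive Sampling.* The same loss occurs in contextual bandits with bounded outcomes, for all sampling rules and all test supermartingales (Theorem 2).
- *Optimal Weights.* Empirical SNR maximization can lose order $d/\log d$ (Theorem 3). A combination of greedy, softmax and threshold weights attains the optimal worst-case loss, constant included (Theorem 4).

**Outline.** Section 2 defines the model. Section 3 states the cube-root law and constructs the extremal instance. Section 4 studies the choice of weights, and Section 5 discusses limitations. Proofs are in the Appendix.

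### 1.1 Related Works

**Inference on the Best Arm.** Kim and Ramdas (2025) select one rival on half of the data and test against it on the other half. They prove local minimax optimality in terms of the gap to the best arm. The Gaussian limit of their test is a weighted test, so our lower bound applies to it. Zhang et al. (2024) use softmax weights in a cross-validated statistic, which is not sequentially predictable and lies outside our class. We borrow the greedy and softmax selectors from these two papers. Imbens et al. (2026) and Sandoval et al. (2026) test global nulls over many arms and concentrate on sample allocation.

**Supermartingales and General Tests.** Predictable nonnegative bets against the Gaussian orthant null also appear in *Multivariate Betting* (2026). Ramdas et al. (2022) observed that a test supermartingale remains valid when the null law is chosen anew at each step, and deduced that supermartingales cannot test exchangeability. Our lower bounds apply their principle to a null for which supermartingales are optimal as the level vanishes. To our knowledge, the loss at a fixed level had not been quantified for this null.

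**Moment Methods.** Juditsky and Nemirovski (2002) and Blanchard et al. (2018) use moment matching to prove minimax lower bounds for testing positivity. Unbiased Hermite estimators are also standard (Cai and Low, 2011). We use both devices, along with a theorem of Han and Niles-Weed (2024) on permutation mixtures. The new step, Lemma 4, turns the failure of a weighted test into a moment-matched null with a sharp error.

## 2 Problem Formulation

### 2.1 Modeling Assumptions

There are $K=d+1$ arms with means $\mu(\cdot)$. Fix the incumbent $a$, and write $\theta_b=\mu(b)-\mu(a)$ for the challengers $b\in[d]$. The incumbent is best exactly when $\theta\in\mathcal H=(-\infty,0]^d$.

Cho and Kallus work with differences of conditionally unbiased scores and calibrate them by a Brownian approximation. We take that approximation as the model, so time stands for sample size.

**Assumption 1 (Gaussian Limit).** We observe $S_t=\theta t+W_t$, where $W$ is a standard Brownian motion in $\mathbb R^d$.

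The identity covariance arises, for example, when the incumbent's mean is known and equally noisy challengers share the traffic evenly. Section 3.3 gives a contextual example.

Throughout, $\alpha,\beta\in(0,1/2)$ are fixed, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $z=z_\alpha+z_\beta$. Limits are as $d\to\infty$ unless stated otherwise. All tests may use independent randomization.

### 2.2 Weighted Tests and Elimination Times

**Definition 1 (Weighted Test).** Let $w_t\in[0,\infty)^d$ be predictable and locally square integrable, and put
$$M_t=\int_0^t w_s^\top dS_s,\qquad V_t=\int_0^t\|w_s\|^2ds .$$
Let $\ell:[0,\infty)\to(0,\infty]$ be a lower semicontinuous boundary that a standard Brownian motion reaches with probability at most $\alpha$. The *weighted test* $(w,\ell)$ rejects $\mathcal H$ once $M_t\ge\ell(V_t)$.

The limit of the Cho–Kallus test has weights in the simplex and a Gaussian mixture boundary. Testing by betting corresponds to $\ell(v)=\log(1/\alpha)+v/2$. Sample splitting uses zero weights on the first half and a boundary that is finite at one point.

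**Definition 2 (Elimination Times).** For $\theta\notin\mathcal H$, let $T^*(\theta)$ be the infimum of times $T$ at which some test based on $(S_t)_{t\le T}$ has level $\alpha$ on $\mathcal H$ and power at least $1-\beta$ at every permutation of $\theta$. Let $T^W(\theta)$ be the same infimum over weighted tests.

Both tests may know the gaps, but not which arm has which gap. This is the usual instance-wise benchmark in best arm identification (Chen et al., 2017). Any valid confidence sequence gives a level-$\alpha$ test, namely whether $a$ has left the set by time $T$. Conversely, any such test is a valid rule for removing $a$.

## 3 The Cube-Root Law

Define
$$\kappa=\max_{s>0}\frac{s^3}{(e^s-1)(1+e^{-s/2})^2}\approx0.97,\qquad \Lambda_d=\Big(\frac{\kappa^2d}{6z^2}\Big)^{1/6},\qquad R_d=\frac{\Lambda_d^2}{2\log d}.$$

**Theorem 1 (Price of Weighted Scores).** *Under Assumption 1,*
$$\sup_{\theta\notin\mathcal H}\frac{T^W(\theta)}{T^*(\theta)}=(1+o(1))R_d=\Big(\frac12\Big(\frac{\kappa^2}{6z^2}\Big)^{1/3}+o(1)\Big)\frac{d^{1/3}}{\log d}.$$

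The upper bound is the subject of Section 4. For the lower bound, let $D\approx3.4$ be a maximizer in the definition of $\kappa$, and put
$$p=\frac1{1+e^{D/2}}\approx0.15,\qquad q=1-p .$$
Let $\theta^\circ$ have $\lceil pd\rceil$ coordinates equal to $pD$ and the rest equal to $-qD$. Thus a minority of the challengers are slightly better than the incumbent, and the others are clearly worse.

### 3.1 A Barrier for Weighted Tests

A weighted test gains nothing while its drift is nonpositive, whether or not the null is true.

**Lemma 1 (Drift Barrier).** *Suppose $S_t=\int_0^tm_s\,ds+B_t$, where $m$ is bounded and adapted and $B$ is a Brownian motion, in a filtration for which $w$ is predictable. Then $(w,\ell)$ rejects by time $T$ with probability at most $\alpha+P(\exists t\le T:w_t^\top m_t>0)$.*

Taking $m_t=\theta\in\mathcal H$ shows that weighted tests have level $\alpha$. If the arms are shuffled at random, we may instead take $m_t$ to be the posterior mean. A weighted test must therefore wait until some individual challenger has a positive posterior mean.

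**Lemma 2 (Weighted Tests Wait).** $T^W(\theta^\circ)\ge(1-o(1))/(2\log d)$.

### 3.2 Elimination by a Cubic

A general test need not wait. For any $c$, the polynomial $Q(x)=x(x+c)^2$ is nonpositive on $(-\infty,0]$, so a positive sum of its values over the challengers refutes $\mathcal H$.

Fix $\varepsilon>0$, and set
$$\tau=(1+\varepsilon)\Lambda_d^{-2},\qquad Z=S_\tau/\sqrt\tau,\qquad c=\sqrt\tau\,D\,\frac{p^3+q^3}{q^2-p^2}.$$
The *cubic test* rejects at time $\tau$ if
$$U=\sum_{b=1}^d\big[(Z_b^3-3Z_b)+2c(Z_b^2-1)+c^2Z_b\big]>(z_\alpha+\varepsilon z)\sqrt{6d}.$$

**Lemma 3 (Cubic Test).** *For large $d$, the cubic test has size strictly below $\alpha$ on $\mathcal H$, and power strictly above $1-\beta$ at every permutation of $\theta^\circ$. Hence $T^*(\theta^\circ)\le(1+o(1))\Lambda_d^{-2}$.*

**Remark 1 (Signed Weights).** The polynomial $Q$ multiplies a gap $x$ by the nonnegative weight $(x+c)^2$. The unbiased estimate of that weight takes both signs. Validity needs the weights to be nonnegative only on average, while Definition 1 requires this on every sample path.

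### 3.3 Adaptive Sampling in Contextual Bandits

Reallocating samples does not remove the loss in general. Consider the bandit model of Cho and Kallus: in each round, the learner sees an i.i.d. context $X$, selects an arm $A$, and observes an outcome $Y$. Take contexts in $\{-1,1\}^d$. Let $\mathcal H_a$ contain all context and outcome laws with $|Y|\le2$ under which $a$ has the largest mean.

For small $\gamma>0$, define the instance $P_{\theta,\gamma}$ as follows. The coordinates of $X$ are independent with means $\gamma\theta_b$. With $\zeta$ an independent fair sign, $Y=X_A+\gamma\zeta$ if $A\ne a$, and $Y=\gamma\zeta$ if $A=a$.

**Theorem 2 (The Loss under Any Sampling Rule).** *Fix $\varepsilon\in(0,1)$. For all large $d$, and then all small $\gamma$, there is a sample size $N$ with the following properties.*

1. *A test using $N$ uniformly assigned samples has level $\alpha$ on all of $\mathcal H_a$, and power at least $1-\beta$ at $P_{\theta,\gamma}$ for every permutation $\theta$ of $\theta^\circ$.*
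2. *Take any sampling rule and any nonnegative process $E$, with $E_0=1$, that is a supermartingale for the observed history under every law in $\mathcal H_a$. For some permutation $\theta$ of $\theta^\circ$, the $P_{\theta,\gamma}$-probability that $E$ reaches $1/\alpha$ within $(1-\varepsilon)R_dN$ rounds is at most $\alpha+\varepsilon$.*

Both procedures here have exact error control, so the separation is not caused by asymptotic calibration.

## 4 Optimized Weights for Elimination

### 4.1 Empirical SNR Maximization

Under Assumption 1, the empirical SNR is proportional to $w^\top S_t/\|w\|$. Whenever the positive part $(S_t)_+$ is nonzero, the maximizing nonnegative weights are proportional to it. These weights can be much worse than Theorem 1 requires.

**Theorem 3 (Loss of SNR Weights).** *There are a constant $c_1>0$ and instances $\theta=\theta^{(d)}\notin\mathcal H$ with the following property. Suppose $w_t$ is a nonnegative multiple of $(S_t)_+$ whenever $(S_t)_+\ne0$. Then, for any boundary $\ell$, the test rejects by time $c_1(d/\log d)\,T^W(\theta)$ with probability at most $\alpha+o(1)$.*

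The instance has one strong challenger and many slightly inferior ones. Noise gives the inferior arms enough weight to cancel the strong one. Since the incumbent must be removed before the best arm can be returned, this also delays best arm identification itself.

### 4.2 Greedy, Softmax and Threshold Weights

Three choices of weights are enough to reach the optimal price.

> **Algorithm 1.** Input: $\alpha$ and $\varepsilon\in(0,1/4]$. Put $u=\sqrt{2\log d/(1+\varepsilon)}$.
>
> 1. At each time $T=(1+\varepsilon)^k$, for integers $|k|\le d^{\varepsilon/4}$, compute $Z=S_T/\sqrt T$ and three weight vectors:
>    - *greedy:* the indicator of the largest coordinate of $Z$;
>    - *softmax:* $w_b=\exp(uZ_b/100)$;
>    - *threshold:* $w_b=\mathbf 1[Z_b\ge u]$.
> 2. Rescale each nonzero vector to a vector $v$ with $\|v\|^2=(\log d)/T$, and take $v=0$ otherwise. Its wealth is $1$ before $T$, equals $\exp\{v^\top(S_t-S_T)-\|v\|^2(t-T)/2\}$ on $[T,(1+\varepsilon)T]$, and is constant afterwards.
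> 3. Reject when the average of all these wealth processes reaches $1/\alpha$.

**Theorem 4 (Attaining the Price).** *Algorithm 1 is a weighted test. Uniformly over $\theta\notin\mathcal H$ with $|\log T^*(\theta)|\le d^{\varepsilon/5}$, it rejects by time $(1+\varepsilon)^7R_d\,T^*(\theta)$ with probability $1-o(1)$.*

The condition on $T^*(\theta)$ only ensures that the grid covers the relevant time scale.

### 4.3 From Tilted Means to Matched Moments

The expected drift of softmax or threshold weights is a tilted mean of the gaps. If it is nonpositive, some null distribution of gaps has the same first two moments. Write $e_j(\nu,\nu')=\int x^j\,d(\nu-\nu')$. Let $k_*(x)=e^x$ for $x\le200$, and $k_*(x)=e^{x/10}$ for $x>200$.

**Lemma 4 (Two Moments Can Be Matched).** *Let $\nu$ be a finitely supported probability measure on $[-H,H]$, and let $\eta>0$. Suppose $k>0$ satisfies $k(x)/k(-y)\ge e^{\eta(x+y)}$ for all $x,y>0$, and $\int xk(x)\,d\nu\le0$. Then there are a probability measure $\nu'$ on $[-H-1/\eta,0]$ and a number $\Delta\ge0$ such that $e_1=e_2=0$ and*
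$$|e_j(\nu,\nu')|\le\binom{j-1}{2}(H+1/\eta)^{j-3}\Delta\qquad(j\ge3).$$
*Moreover:*

- *(a) $\Delta\le3\eta^{-2}\int_{x<0}|x|e^{\eta x/2}\,d\nu$;*
- *(b) if $k=k_*$, then $\Delta\le\kappa$.*

The next lemma converts matched moments into a lower bound for all tests.

**Lemma 5 (Matched Moments Defeat Every Test).** *Let $\delta=d^{-1/7}$. Consider a sequence of instances $\theta\notin\mathcal H$ with $d\to\infty$ and $\max_b\theta_b\le\delta$. Put $J=\{b:\theta_b\ge-\delta\}$ and $n=|J|$, and let $\nu$ be the empirical law of $(\theta_b)_{b\in J}$. Suppose there are probability measures $\nu'$ on $[-2\delta,0]$ with*
$$\limsup\sqrt n\,|e_3(\nu,\nu')|<\sqrt6\,z,\qquad \sqrt n\,\sup_{j\ne3}|e_j(\nu,\nu')|\to0 .$$
*Then $T^*(\theta)\ge1$ eventually.*

These lemmas explain the rate. By time $T$, weights can implement tilts $e^{\Lambda\theta}$ with $\Lambda$ up to about $\sqrt{2T\log d}$. If these show no positive drift, the first unmatched moment is the third, with error at most about $\kappa\Lambda^{-3}$. At time one, $d$ coordinates reveal that error only if it exceeds $z\sqrt{6/d}$. Equating the two gives $T=R_d$.

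## 5 Conclusion and Future Directions

Predictable nonnegative weights cost a factor $(1+o(1))R_d$ in the worst case, and an explicit rule pays no more. Two extensions remain open here.

- **Other Covariances.** Theorems 1 and 4 concern the identity covariance. They do not cover an incumbent whose own noise is comparable to that of each challenger.
- **Sampling without Contexts.** Theorem 2 relies on informative contexts. Without them, sampling can concentrate on a few challengers, and we make no claim about the price.

The cube-root term has a small constant. At $\alpha=\beta=0.1$, we have $R_d\approx0.14\,d^{1/3}/\log d$, which exceeds one only near a million arms. Theorem 1 should therefore be read as a structural limit. The much faster growth in Theorem 3 suggests that the choice of weights is the more pressing practical issue.

## Appendix

### A.1 Preliminary Lemmas

Write $\varphi$ for the standard normal density, $\bar\Phi=1-\Phi$, and $\mathrm{He}_j$ for the monic Hermite polynomials. We use the identities
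$$e^{xy-y^2/2}=\sum_j\frac{y^j}{j!}\mathrm{He}_j(x),\qquad \mathrm{He}_j(y+x)=\sum_i\binom ji y^{j-i}\mathrm{He}_i(x).$$
The polynomials are orthogonal in $L^2(\varphi)$ with squared norms $j!$. Gaussian hypercontractivity gives $\|\mathrm{He}_j\|_{L^8(\varphi)}\le7^{j/2}\sqrt{j!}$.

**Lemma 6 (Han and Niles-Weed, 2024, Corollary 1.3).** *Let $x_1,\dots,x_n\in[-\delta,\delta]$ have empirical law $\nu$. Let $\mathbb P$ be the law of a uniform random permutation of $(x_i)$ plus independent $N(0,I_n)$ noise. If $\delta$ is below an absolute constant, then $\chi^2(\mathbb P\,\|\,(\nu*\varphi)^{\otimes n})=O(\delta^4)$, uniformly in $n$.*

**Lemma 7 (Asymptotic Power Bound).** *Consider a sequence of positive densities $f,f'$ and integers $n$, and put $\xi=f/f'-1$. Suppose $n\mathbb E_{f'}\xi^2\to s^2$, with $s\geq 0$, and $n\mathbb E_{f'}\xi^4\to0$. Then level-$\alpha$ tests of $f'^{\otimes n}$ against $f^{\otimes n}$ have power at most $\Phi(s-z_\alpha)+o(1)$.*

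Lemma 7 is classical. By Lyapunov's theorem and a Taylor expansion, $\sum_i\log(1+\xi_i)$ converges to $N(-s^2/2,s^2)$ under the null. Le Cam's third lemma and the Neyman–Pearson lemma then give the bound.

### A.2 Proof of Lemma 1

If $w_t^\top m_t\le0$ for all $t\le T$, then $M_t\le\int_0^tw_s^\top dB_s$ on $[0,T]$. The right side is a continuous local martingale with quadratic variation $V_t$. By the Dambis–Dubins–Schwarz theorem, it is a standard Brownian motion evaluated at $V_t$. It therefore reaches $\ell(V_t)$ with probability at most $\alpha$. ∎

### A.3 Proof of Lemma 2

Fix $\varepsilon\in(0,1/3)$ and put $T=(1-3\varepsilon)^2/(2\log d)$. Let $\theta$ be a uniform random permutation of $\theta^\circ$. By the innovations theorem, the decomposition in Lemma 1 holds in the observation filtration, with $m_t$ the posterior mean of $\theta$.

Let $\mathcal E$ be the event that both of the following hold:

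- every coordinate of $S$ stays strictly below $1-2\varepsilon$ on $[0,T]$;
- at least $d-d/\log d$ coordinates stay strictly above $-\varepsilon$ on $[0,T]$.

The drift contributes $O(T)=o(1)$ to each coordinate, and $P(\max_{t\le T}W_t(b)\ge x)\le e^{-x^2/(2T)}$. A given coordinate thus breaks the upper bound with probability $o(1/d)$, and the lower bound with probability $d^{-\Omega(1)}$. A union bound and Markov's inequality give $P(\mathcal E)\to1$.

Put $h=\lceil pd\rceil$ and $L_b=e^{DS_t(b)}$. The posterior probability that a set $I$ of size $h$ is the set of positive coordinates is proportional to $\prod_{b\in I}L_b$. The posterior odds that $\theta_b>0$ are therefore $L_b\sigma_{h-1}/\sigma_h$, where $\sigma_j$ is the $j$th elementary symmetric polynomial in $(L_i)_{i\ne b}$. On $\mathcal E$, for $t\le T$,
$$h\sigma_h=\sum_{I\not\ni b,\ |I|=h-1}\Big(\prod_{i\in I}L_i\Big)\sum_{i\notin I\cup\{b\}}L_i\ \ge\ \sigma_{h-1}\Big(d-h-\frac d{\log d}\Big)e^{-D\varepsilon}.$$
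Since $e^D=(q/p)^2$, the odds are at most
$$(1+o(1))\frac pq\,e^{D(1-\varepsilon)}=(1+o(1))\frac qp\,e^{-D\varepsilon}<\frac qp.\tag{1}$$

Odds below $q/p$ mean that $m_t(b)<0$. By Lemma 1, every weighted test has average power at most $\alpha+o(1)<1-\beta$ at time $T$. Letting $\varepsilon\downarrow0$ proves the lemma. ∎

### A.4 Proof of Lemma 3

Write $Z=\vartheta+G$, with $\vartheta=\sqrt\tau\,\theta$ and $G\sim N(0,I)$. The Hermite addition formula gives
$$U=\sum_bQ(\vartheta_b)+\sum_b\mathrm{He}_3(G_b)+\mathcal R,$$
where $\mathcal R$ has mean zero and variance $\sum_b[Q'(\vartheta_b)^2+Q''(\vartheta_b)^2/2]$. The middle sum does not depend on $\theta$. Divided by $\sqrt{6d}$, it converges to $N(0,1)$.

**Size.** Let $\theta\in\mathcal H$ and $F=-\sum_bQ(\vartheta_b)\ge0$. Note that $c^2=O(d^{-1/3})$.

A coordinate with $|\vartheta_b|\le2c$ contributes $O(c^2)$ to the variance of $\mathcal R$. Any other coordinate contributes $O(\vartheta_b^2+\vartheta_b^4)$ and satisfies $|\vartheta_b|^3\le4|Q(\vartheta_b)|$. By Hölder's inequality and $\|\cdot\|_4\le\|\cdot\|_3$,
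$$\operatorname{Var}\mathcal R=O\big(d^{2/3}+d^{1/3}F^{2/3}+F^{4/3}\big)=O\big((\sqrt d+F)^{4/3}\big).$$
Chebyshev's inequality gives $P(\mathcal R>F+\varepsilon z\sqrt{6d}/2)=O(d^{-1/3})$, uniformly over $\mathcal H$. The size is therefore at most $\bar\Phi(z_\alpha+\varepsilon z/2)+o(1)<\alpha$.

**Power.** The law with masses $p$ at $pD$ and $q$ at $-qD$ has moments
$$m_1=-D(q^2-p^2),\qquad m_2=D^2(p^3+q^3),\qquad m_3=D^3(p^4-q^4).$$
Since $c=\sqrt\tau\,m_2/|m_1|$, at any permutation of $\theta^\circ$ we have
$$\frac{\sum_bQ(\vartheta_b)}{d\,\tau^{3/2}}\to m_3+\frac{m_2^2}{|m_1|}=\frac{D^3p^2q^2}{q^2-p^2}=\kappa .$$
The last equality uses $e^D-1=(q^2-p^2)/p^2$ and $1+e^{-D/2}=1/q$.

Now $\kappa d\tau^{3/2}=(1+\varepsilon)^{3/2}z\sqrt{6d}$, and $\operatorname{Var}\mathcal R=O(d\tau)=o(d)$. The power thus tends to $\Phi((1+\varepsilon)^{3/2}z-z_\alpha-\varepsilon z)$, which exceeds $\Phi(z_\beta)=1-\beta$. ∎

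### A.5 Proof of Theorem 2

Use Lemmas 2 and 3 with a parameter small enough that their times satisfy $T/\tau>(1-\varepsilon)R_d$. Fix a large $d$, put $N=\lceil\tau/\gamma^2\rceil$, and let $\gamma\to0$.

**Part 1.** Put $g(x,b)=x_b$ for $b\ne a$ and $g(x,a)=0$. Under uniform sampling, use the scores
$$\phi(b)=g(X,b)+K\,\mathbf 1[A=b]\,(Y-g(X,b)).$$
Under any law with $|Y|\le2$, the vectors $(\phi(b)-\phi(a))_{b\in[d]}$ are i.i.d., bounded by a constant depending only on $K$, and unbiased for the gaps. Let $Z$ be their sum divided by $\sqrt N$. Reject if the cubic test rejects at $Z$ and their sample covariance is within $N^{-1/4}$ of $I$.

Under $P_{\theta,\gamma}$, the true covariance is $I+O(\gamma^2)$. So the covariance check passes with probability tending to one, and $Z$ converges to $N(\sqrt\tau\theta,I)$. Lemma 3 gives the power.

For the level, take any sequence of laws in $\mathcal H_a$. Pass to a subsequence on which the covariances converge, and on which $\mathbb EZ\in\mathcal H$ either converges or diverges in norm.

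- If the limiting covariance is not $I$, the check fails with probability tending to one.
- If $\|\mathbb EZ\|\to\infty$, then $U\to-\infty$ in probability. Indeed, $Z-\mathbb EZ$ is tight, so every summand of $U$ is bounded above in probability, and the smallest tends to $-\infty$.
- Otherwise, the central limit theorem shows that the rejection probability converges to that of the cubic test at a point of $\mathcal H$.

The size in Lemma 3 is strictly below $\alpha$. Hence the size over $\mathcal H_a$ is at most $\alpha$ for all small $\gamma$.

**Part 2.** Put the uniform prior on the permutations of $\theta^\circ$. Consider a history at which the posterior mean of $\theta$ lies in $\mathcal H$. The next round is distributed as under the instance whose context law is the posterior mixture and whose outcome kernel is unchanged. That instance belongs to $\mathcal H_a$. It gives the history positive probability, because its context law has full support. So the supermartingale inequality for $E$ holds at this history under the prior mixture as well.

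By Ville's inequality, $E$ reaches $1/\alpha$ no later than the posterior mean's first exit from $\mathcal H$ with probability at most $\alpha$.

The posterior depends only on the contexts. Let $S^\gamma_t$ be $\gamma$ times the sum of the first $t/\gamma^2$ contexts, linearly interpolated. The posterior has the form used in A.3, with $S^\gamma$ in place of $S$ and with the factor $D$ in $L_b$ replaced by
$$\frac{\operatorname{artanh}(\gamma pD)+\operatorname{artanh}(\gamma qD)}{\gamma}\to D.$$
Inequality (1) is strict, so for small $\gamma$ the posterior mean stays in $\mathcal H$ for $T/\gamma^2$ rounds whenever $S^\gamma\in\mathcal E$. The set $\mathcal E$ is open in the uniform topology. Donsker's theorem thus gives $\liminf_{\gamma\to0}P(S^\gamma\in\mathcal E)\ge P(S\in\mathcal E)>1-\varepsilon$ for large $d$. The average rejection probability is then at most $\alpha+\varepsilon$, and some permutation does no better than the average. ∎

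### A.6 Proof of Theorem 3

Let $c_0=P(\min_{1\le t\le2}W_t(1)\ge2\sqrt2)>0$. Take $\theta=(g,-1,\dots,-1)$ with $g=\sqrt{c_0d}/2$.

Let $t_1$ be the largest power of two not exceeding $d^{-2}$. Modify the law of $S$ by removing the drift of the first coordinate on $[0,t_1]$. The KL divergence between the two laws is $g^2t_1/2=o(1)$, so probabilities change by $o(1)$. Under the modified law, all nonnegative weights have nonpositive drift on $[0,t_1]$.

Split $[t_1,1]$ into $O(\log d)$ dyadic intervals $[s,2s]$. By scaling, each coordinate of $W$ stays above $2\sqrt{2s}$ on such an interval with probability $c_0$. For $b\ge2$, this implies $S_t(b)\ge2\sqrt t-t\ge\sqrt t$ on the interval. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every interval has at least $c_0d/2$ such coordinates.

Also, with probability $1-o(1)$, we have $S_t(1)\le gt+\sqrt t\log d\le2g\sqrt t$ throughout $[t_1,1]$. On these two events, $(S_t)_+\ne0$ and
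$$\theta^\top(S_t)_+\le(2g^2-c_0d/2)\sqrt t=0\qquad(t_1\le t\le1).$$
By Lemma 1, the test rejects by time one with probability at most $\alpha+o(1)$.

On the other hand, at time $T=25\log d/g^2$ the largest coordinate of $S_T$ is the positive arm with probability $1-o(1)$. Betting on it as in Algorithm 1 rejects by time $2T$ with probability $1-o(1)$. Hence $T^W(\theta)=O(\log d/d)$. ∎

### A.7 Proof of Lemma 4

If $\nu$ has no positive atom, take $\nu'=\nu$ and $\Delta=0$. Otherwise put $N_-=\int_{x<0}|x|k(x)\,d\nu$, which is at least $\int_{x>0}xk(x)\,d\nu>0$.

**Pairing.** For each pair of atoms $x>0$ and $-y<0$, set aside the masses
$$\pi_+=\frac{\nu\{x\}\nu\{-y\}\,yk(-y)}{N_-}\ \text{ at }x,\qquad \pi_-=\frac{\nu\{x\}\nu\{-y\}\,xk(x)}{N_-}\ \text{ at }-y .$$
The pairs use all the positive mass and no more than the available negative mass. We leave the remaining mass in place.

**Replacing a pair.** Put $s=x+y$, $A=\pi_-y$ and $B=\pi_+x$. Then $\rho:=A/B=k(x)/k(-y)\ge e^{\eta s}$. Define
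$$y'=y+\frac{s}{\rho-1}\le y+\frac1\eta .$$
Replace the pair by mass $(A-B)/y'$ at $-y'$, and put the rest of its mass at zero. This is possible because $(A-B)/y'\le\pi_-$.

With $\psi(t)=t^{j-1}$, the pair contributes
$$B\psi(x)+(A-B)\psi(-y')-A\psi(-y)$$
to $e_j$. Expand $\psi$ around $-y$. The constant and linear terms cancel, since $(A-B)(y'-y)=Bs$. The contribution is therefore zero for $j\le2$. For $j\ge3$, its absolute value is at most $\binom{j-1}2(H+1/\eta)^{j-3}$ times
$$\Delta_{x,y}:=Bs^2+(A-B)(y'-y)^2=\frac{As^2}{\rho-1}.$$
Let $\Delta$ be the sum of $\Delta_{x,y}$ over all pairs.

**Bound (a).** For $t>0$ we have $2\sinh(t/2)\ge t+t^3/24\ge t^2/3$, and so $t^2/(e^t-1)\le3e^{-t/2}$. Taking $t=\eta s$ gives $\Delta_{x,y}\le3\eta^{-2}\pi_-ye^{-\eta y/2}$. Summing over pairs proves (a).

**Bound (b).** By the Cauchy–Schwarz inequality,
$$\pi_++\pi_-=A\Big(\frac1y+\frac1{\rho x}\Big)\ge\frac{A(1+\rho^{-1/2})^2}{s}.$$
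Hence
$$\frac{\Delta_{x,y}}{\pi_++\pi_-}\le\frac{s^3}{(\rho-1)(1+\rho^{-1/2})^2}.$$
If $x\le200$, then $\rho=e^s$ and the right side is at most $\kappa$. If $x>200$, it is at most $s^3/(e^{s/10}-1)<0.02<\kappa$. The pairs have total mass at most one, which proves (b). ∎

### A.8 Proof of Lemma 5

Suppose $T^*(\theta)<1$ along a subsequence. Pass to a further subsequence on which $\sqrt n\,|e_3|\to\sqrt6\,s$, with $s<z$. By sufficiency, there is a test based on $S_1$ with level $\alpha$ and power at least $1-\beta$ at every permutation of $\theta$.

Keep the coordinates outside $J$ at their true values, which are negative. Drawing the coordinates in $J$ independently from $\nu'$ gives a mixture of nulls. Permuting them uniformly gives a mixture of permutations of $\theta$. By Lemma 6, we obtain a test of $(\nu'*\varphi)^{\otimes n}$ against $(\nu*\varphi)^{\otimes n}$ with level $\alpha$ and power at least $1-\beta-o(1)$.

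Write $\nu*\varphi=\varphi g$ and $\nu'*\varphi=\varphi\tilde g$, so that $g-\tilde g=\sum_{j\ge1}e_j\mathrm{He}_j/j!$. Since $\sum_j7^{j/2}/\sqrt{j!}<\infty$,
$$\sqrt n\,(g-\tilde g)=\sqrt n\,e_3\,\mathrm{He}_3/6+o(1)\quad\text{in }L^8(\varphi).$$
Also $|\log\tilde g(x)|\le2\delta|x|+2\delta^2$, so $1/\tilde g\to1$ in $L^r(\varphi)$ for every finite $r$. For $\xi=g/\tilde g-1$, Hölder's inequality now gives, under $\nu'*\varphi$,
$$n\mathbb E\xi^2\to s^2,\qquad n^2\mathbb E\xi^4=O(s^4)+o(1).$$
If $s>0$, then $n\to\infty$, because $e_3\to0$. In either case $n\mathbb E\xi^4\to0$. Lemma 7 bounds the limiting power by $\Phi(s-z_\alpha)<1-\beta$, a contradiction. ∎

### A.9 Proof of Theorem 4

Let $E$ be the average wealth. By Itô's formula, $dE_t=E_t\,\bar w_t^\top dS_t$, where $\bar w_t\ge0$ is the wealth-weighted average of the current bets. For these weights, $\log E_t=M_t-V_t/2$. So the algorithm is a weighted test with boundary $\log(1/\alpha)+v/2$.

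For large $d$, the grid contains a time $T$ with
$$(1+\varepsilon)^5R_dT^*(\theta)<T\le(1+\varepsilon)^6R_dT^*(\theta).$$
Consider the event that one of the three weight vectors $w$ formed at $T$ is nonzero and satisfies
$$\sqrt T\,w^\top\theta/\|w\|\ge\sqrt{\log d}.\tag{2}$$
Conditionally on the data up to $T$, the final log-wealth of that vector is Gaussian, with mean at least $(\varepsilon/2)\log d$ and variance $\varepsilon\log d$. Its wealth exceeds $d^{\varepsilon/3}$ with probability $1-o(1)$. There are only $O(d^{\varepsilon/4})$ wealth processes, so their average then exceeds $1/\alpha$ at time $(1+\varepsilon)T$.

It remains to show that (2) holds with probability $1-o(1)$, uniformly in $\theta$. For this it suffices to show that every sequence of instances has a subsequence along which it does. We pass to subsequences freely below.

**Normalization.** By Brownian scaling, assume $T=(1+\varepsilon)^5R_d$ and $T^*(\theta)<1$. Put
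$$\Lambda=(1+\varepsilon)\Lambda_d,\qquad x_b=\Lambda\theta_b,\qquad\eta=(1+\varepsilon)/100 .$$
Then $u=(1+\varepsilon)\Lambda/\sqrt T$.

**Case 1: $\sqrt T\max_b\theta_b\ge5\sqrt{\log d}$ (greedy).** With probability at least $1-2/d$, every $Z_b$ is within $2\sqrt{\log d}$ of $\sqrt T\theta_b$. The greedy vector then satisfies (2).

From now on, assume that Case 1 fails. Then $\max_bx_b\le8\log d$, and $\max_b\theta_b\le\delta=d^{-1/7}$ for large $d$. Define $J,n,\nu$ as in Lemma 5.

We will apply Lemma 4 in the variable $x=\Lambda\theta$, with $H=\Lambda\delta\asymp d^{1/42}$. In the original units, it yields a measure on $[-2\delta,0]$ with
$$e_1=e_2=0,\qquad|e_3|\le\Lambda^{-3}\Delta,\qquad\sup_{j\ge4}|e_j|=O(\delta\Lambda^{-3}\Delta).\tag{3}$$
The two remaining cases depend on
$$\Gamma=\frac1d\sum_{b:\,x_b<0}|x_b|e^{\eta x_b/2}.$$

**Case 2: $\Gamma\to0$ (softmax).** Let $\Psi=\sum_{b\in J}\theta_be^{\eta x_b}$. We first show that $\Psi\ge\sqrt n/\log d$ eventually.

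Suppose this fails along a subsequence. If $\Psi>0$, move the same fraction of each positive atom of $\nu$ to zero, so that $\int\theta e^{\eta\Lambda\theta}d\nu$ becomes zero. Since $\theta^j\le\theta e^{\eta\Lambda\theta}$ on $[0,1]$, every moment changes by at most $\Psi/n=o(n^{-1/2})$. If $\Psi\le0$, leave $\nu$ unchanged.

Now apply Lemma 4 with $k(x)=e^{\eta x}$. The integral in part (a) is at most $\min(d\Gamma/n,1/\eta)\le\sqrt{d\Gamma/(n\eta)}$. Since $\Lambda^3\asymp\sqrt d$, we get $\sqrt n\,\Lambda^{-3}\Delta\to0$. By (3) and Lemma 5, $T^*(\theta)\ge1$ eventually, a contradiction.

Scale the softmax vector as $w_b=\exp(uZ_b/100-u^2/20000)$. Then
$$\mathbb Ew_b=e^{\eta x_b},\qquad\mathbb Ew_b^2=e^{2\eta x_b+u^2/10^4}\le d^{1/5},$$
where we used $\eta x_b=u\sqrt T\theta_b/100\le0.08\log d$.

The coordinates outside $J$ have $x_b<-H$. They contribute $o(1/d)$ to each of $\mathbb E[w^\top\theta]$, $\operatorname{Var}(w^\top\theta)$ and $\mathbb E\|w\|^2$. Therefore
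$$\mathbb E[w^\top\theta]=\Psi-o(1/d),\qquad\operatorname{Var}(w^\top\theta)\le2n\delta^2d^{1/5}=o\Big(\frac n{\log^2d}\Big),\qquad\mathbb E\|w\|^2\le2nd^{1/5}.$$
With probability $1-o(1)$, we have $w^\top\theta\ge\sqrt n/(2\log d)$ and $\|w\|^2\le nd^{1/4}$. As $\sqrt T=d^{1/6-o(1)}$, this gives (2).

**Case 3: $\liminf\Gamma>0$ (threshold).** The function $|x|e^{\eta x/2}$ is bounded on $(-\infty,0)$ and vanishes at both ends. So some fixed compact interval $I\subset(-\infty,0)$ contains a fixed positive fraction of the $x_b$.

We must have $\sum_{b\in J}x_bk_*(x_b)>0$ eventually. Otherwise Lemma 4(b) would give, along a subsequence,
$$\sqrt n\,|e_3|\le\sqrt d\,\kappa\Lambda^{-3}=(1+\varepsilon)^{-3}\sqrt6\,z,$$
and (3) and Lemma 5 would contradict $T^*(\theta)<1$.

The threshold weights are independent Bernoulli variables with means $p_0r(x_b)$, where
$$p_0=\bar\Phi(u),\qquad r(x)=\bar\Phi\big(u-(1+\varepsilon)x/u\big)/\bar\Phi(u).$$
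By Mills' ratio, $p_0d\ge d^{\varepsilon/2}$ for large $d$, and $r(x)\to e^{(1+\varepsilon)x}$ for each fixed $x$. For large $d$, two comparisons hold.

- For $x<0$, we have $r(x)\le e^{(1+\varepsilon)x}$. This follows from $\bar\Phi(u+t)\le e^{-ut}\bar\Phi(u)$ for $t\ge0$.
- On $[0,8\log d]$, we have $r\ge k_*$. Indeed, $\log r$ is concave and vanishes at zero, while $\log r(200)\ge200$ and $\log r(8\log d)\ge u^2/2\ge0.8\log d$. For the last bound, the numerator of $r$ is at least $1/2$ and $\bar\Phi(u)\le\frac12e^{-u^2/2}$.

Put $N=\sum_bx_bw_b$ and $\bar N=\mathbb EN$. The coordinates outside $J$ contribute $o(p_0d)$ to $\bar N$. Hence
$$\frac{\bar N}{p_0d}\ge\frac1d\sum_{b\in J}x_bk_*(x_b)+\frac1d\sum_{b:\,x_b\in I}|x_b|\big(e^{x_b}-e^{(1+\varepsilon)x_b}\big)-o(1),$$
and the right side is bounded away from zero.

Let $\bar N_+=p_0\sum_{x_b>0}x_br(x_b)$. Both $|x|e^x$ and $x^2e^x$ are at most one for $x<0$, so $\bar N_+\le\bar N+p_0d=O(\bar N)$. Using also that $r$ is increasing,
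$$\operatorname{Var}N\le p_0d+8\bar N_+\log d=O(\bar N\log d),\qquad\mathbb E\|w\|^2\le p_0d\,r(1)+\bar N_+=O(\bar N).$$
Since $\bar N$ grows polynomially in $d$, with probability $1-o(1)$ we have $N\ge\bar N/2$ and $\|w\|^2\le\bar N\log d$. On this event,
$$\frac{\sqrt T\,w^\top\theta}{\|w\|}=\frac{(1+\varepsilon)N}{u\|w\|}\ge\frac{\sqrt{\bar N}}{2u\sqrt{\log d}}\ge\sqrt{\log d}.$$
This is (2). ∎

### A.10 Proof of Theorem 1

Lemmas 2 and 3 give $T^W(\theta^\circ)/T^*(\theta^\circ)\ge(1-o(1))R_d$.

For the upper bound, take any $\theta\notin\mathcal H$. Its time $T^*(\theta)$ is finite, by a test on the largest coordinate. It is positive, by total variation comparison with $\theta=0$. Multiplying $\theta$ by $s>0$ divides both elimination times by $s^2$, so we may assume $T^*(\theta)=1$.

Theorem 4 then applies to every permutation of $\theta$. It gives $T^W(\theta)\le(1+\varepsilon)^7R_d$ for all large $d$, uniformly in $\theta$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
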